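# Reinforcement Learning with Value Function Extrapolation: Nearly Horizon-Free Regret when Only $Q^*$ Is Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the optimal action-value function lies in a known $n$-dimensional linear space of bounded functions. No non-expansion, Bellman closure or coverage condition is imposed. Consider episodic problems with finitely many actions, non-negative rewards summing to at most one, and expected episode length at most $H$. We give an algorithm whose regret over $K$ episodes is, with high probability, $2^{O(n)}\sqrt K$ up to factors polylogarithmic in $H$ and $K$. A lower bound of order $\min\{K,2^{\Omega(n)}\sqrt K\}$ shows that the exponential factor is necessary. The upper bound extends to approximate representations, to representations of the action gaps alone, and to a single trajectory of a discounted problem. The guarantees are statistical; we make no claim about running time.

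## 1. Introduction

Value backups combined with a linear function approximator can diverge, even when the approximator represents the solution exactly (Baird, 1995). The classical remedy is to use approximators that are non-expansions in the supremum norm, or nearly so (Gordon, 1995; Tsitsiklis & Van Roy, 1996). Szepesvári (2001) carried this remedy over to Q-learning with interpolation in uncountable spaces; see also (Szepesvári & Smart, 2004). His theorem restricts the interpolator, keeps the exploration policy fixed, and gives no rate. Behind these limitations lies a basic question. Suppose that an *arbitrary* linear interpolator with $n$ basis points represents $Q^*$ well, and that the learner may explore as it likes. How fast can it learn to act optimally?

Later work obtained good rates under additional structure. One line keeps non-expansive architectures, such as state aggregation (Dong et al., 2019). Another constrains the dynamics, through linear transitions (Jin et al., 2020), global or local closure under backups (Zanette et al., 2020; Maran et al., 2024), smooth densities (Hu & Simchi-Levi, 2026), or determinism (Wen & Van Roy, 2017). A third requires further value functions to be linear (Du et al., 2021; Weisz et al., 2023).

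When only $Q^*$ is linear, $\exp(\Omega(\min\{n,H\}))$ samples may be needed at horizon $H$ (Weisz et al., 2021; Wang et al., 2021). If the data are collected in advance, the cost at discount factor $\gamma$ can be $(1-\gamma)^{-\Omega(n)}$ (Zanette, 2021).

The published upper bounds known to us are of two kinds. With a simulator, least-squares value iteration finds an $\epsilon$-optimal policy from $\tilde O(H^5n^{H+1}/\epsilon^2)$ samples (Weisz et al., 2021). Alternatively, one can try the $(CH/\epsilon)^n$ greedy policies of a fine net (cf. Liu et al., 2023). The first bound is exponential in the horizon. In the second, the powers of both $H$ and $1/\epsilon$ grow with $n$.

We show that the difficulty can be confined to a single factor $2^{O(n)}$. Let the action set be finite, let the rewards be non-negative with sum at most one per episode, and let the expected episode length be at most $H$. If $Q^*$ is within $\epsilon_{\rm app}$ of the range of the interpolator, our algorithm has regret

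$$2^{O(n)}\sqrt K\,\log^4(2HK/\delta)+O(H\epsilon_{\rm app}K)$$

with probability $1-\delta$. Initial states may be adversarial, and $\epsilon_{\rm app}$ need not be known. The numbers of states and actions do not enter, and the constant in the second term does not depend on $n$.

The key idea is to extrapolate. The amount by which an action appears suboptimal is a convex function of the parameter $\theta$, and it vanishes at any parameter for which that action is greedy. Suppose that we act greedily for a parameter $c$ lying slightly *beyond* the true parameter $\theta^*$, as seen from some $\theta$. Our actual loss is then only a small fraction of the loss that $\theta$ attributes to us. This holds along every trajectory, so no factor of $H$ appears. Either the greedy policy is good, or its observed return refutes $\theta$. A geometric argument shows that $2^{O(n)}$ random choices of $c$ suffice to find a good policy or to refute half of the remaining parameters.

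Several ingredients are borrowed. Convex constraints on value functions underlie the linear programming approach (de Farias & Van Roy, 2003). Modelling only the gaps goes back to Murphy (2003); for bandits, see (Krishnamurthy et al., 2018). Volume reduction is standard in convex optimization (Nemirovski & Yudin, 1983). We choose among candidates by Exp3.P (Auer et al., 2002), with an enlarged bonus that produces a negative regret term, as in (Foster et al., 2020). The extrapolation step and its use through a median test are, to our knowledge, new.

Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 contains the analysis, its applications and two lower bounds. Section 5 discusses what remains open.

## 2. Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. The letter $C$ denotes absolute constants that may change between occurrences. Logarithms are natural unless indicated otherwise.

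### 2.1 MDPs

The state and action spaces $\mathcal X,\mathcal A$ are standard Borel. Taking action $A_t$ in state $X_t$ produces a reward $R_t\ge0$ and either a next state or termination. An episode has length $L$ and return $Y=\sum_{t<L}R_t$. We assume throughout that, from every state and under every policy,

$$Y\le1\ \text{ w.p.1},\qquad E[L]\le H. \tag{1}$$

Fixed horizons are included by making time part of the state.

We assume that the optimal value function $V^*$ is measurable, which is automatic for finite $\mathcal A$. Put $V^*=0$ after termination and $Q^*(x,a)=E[R_0+V^*(X_1)\mid x,a]$. The *gap* of an action is

$$\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0.$$

Telescoping gives the familiar identity (Kakade & Langford, 2002)

$$E_x^\pi\Big[\sum_{t<L}\Delta(X_t,A_t)\Big]=V^*(x)-V^\pi(x)\in[0,1]. \tag{2}$$

The learner plays $K$ episodes. The initial state $x_k$ may depend arbitrarily on the past, but it is fixed before the learner randomizes its choice of policy for episode $k$. Let $E_k$ denote expectation given the past and $x_k$. Let $Y_k$, $L_k$ and $Z_k$ be the return, the length and the sum of the gaps of episode $k$. The *regret* is

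$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V^*(x_k)-E_kY_k\big)=\sum_{k=1}^KE_kZ_k.$$

The next estimate is a form of Khas'minskii's classical lemma. It keeps the horizon out of our concentration bounds.

**Proposition 2.1.** *Fix a deterministic stationary policy and a measurable $f\ge0$. Suppose that $Z=\sum_{t<L}f(X_t,A_t)$ satisfies $E_xZ\le1$ for every $x$. Then, for $0\le u\le1/2$,*

$$E_xe^{uZ}\le1+2uE_xZ,\qquad E_xe^{-uZ}\le1-\tfrac u2E_xZ.$$

*Proof.* Let $f_t$ be the $t$-th summand, set to zero after termination. For an integer $s\ge1$,

$$Z^s\le s!\sum_{t_1\le\dots\le t_s}f_{t_1}\cdots f_{t_s}.$$

Given the history up to time $t_{s-1}$, the sum over $t_s$ has expectation at most one. Repeating this step gives $E_xZ^s\le s!\,E_xZ$. The first claim follows by summing the exponential series. The second follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. □

By (1) and (2), the proposition applies to $f=\Delta$ and to $f=1/H$.

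### 2.2 Gap Models

We isolate the property of linear approximators that the proof uses.

A *gap model* with $n$ parameters is a measurable family of functions $g_\theta:\mathcal X\times\mathcal A\to[0,\infty)$ and deterministic policies $\pi_\theta$, indexed by $\theta\in\mathbb R^n$, such that:

- $\theta\mapsto g_\theta(x,a)$ is convex and $\Lambda$-Lipschitz for every $(x,a)$, where $\Lambda\ge1$;
- $g_\theta(x,\pi_\theta(x))=0$ for all $\theta$ and $x$.

The model *fits with distortion $\kappa\ge1$ and error $\zeta\ge0$* if some $\theta^*$ with $|\theta^*|\le1$ satisfies

$$\Delta/\kappa-\zeta\ \le\ g_{\theta^*}\ \le\ \Delta+\zeta. \tag{3}$$

Any other known bound on $|\theta^*|$ can be absorbed into $\Lambda$ by rescaling.

The main example has finite $\mathcal A$, a bounded feature map $\phi$, and

$$g_\theta(x,a)=\max_b\theta^T\phi(x,b)-\theta^T\phi(x,a), \tag{4}$$

with $\pi_\theta$ greedy. Suppose that $|Q^*(x,a)-h(x)-\theta^{*T}\phi(x,a)|\le\epsilon$ everywhere, for some function $h$ of the state. Then (3) holds with $\kappa=1$ and $\zeta=2\epsilon$. The function $h$ can be arbitrary and unknown.

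### 2.3 Tools

A *convex body* is a compact convex set of positive volume. We use three standard facts.

**(F1)** Every convex body $S\subset\mathbb R^n$ satisfies $\mathrm{vol}(S-S)\le4^n\,\mathrm{vol}(S)$ (Rogers & Shephard, 1957).

**(F2)** The intersections of at most $m$ half-spaces of $\mathbb R^n$ form a class of VC dimension $v\le Cnm\log(3m)$. Take at least $C\alpha^{-1}(v\log(2/\alpha)+\log(1/\delta'))$ independent samples from a distribution. With probability at least $1-\delta'$, they meet every member of the class that has probability at least $\alpha$ (Haussler & Welzl, 1987; Blumer et al., 1989).

**(F3)** If an adapted sequence satisfies $E_ke^{U_k}\le1$, then with probability at least $1-e^{-\ell}$ we have $\sum_{k\le m}U_k\le\ell$ for all $m$. This is the maximal inequality for non-negative supermartingales.

## 3. The RLE Algorithm

The algorithm, RLE ("reinforcement learning with extrapolation"), receives a gap model, the numbers $K,H,\kappa$, and $\delta\in(0,1/2]$. It does not receive $\zeta$. With the absolute constant $C_0$ of Lemma 4.1 below, set

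$$\lambda=16\kappa,\qquad r=\frac1{\Lambda HK},\qquad I=\lceil\log_2K\rceil,\qquad N_0=\big\lceil(2\kappa)^{C_0n}\log(2K/\delta)\big\rceil,$$

$$N=(I+1)N_0,\qquad \ell=\log\frac{16NK}{\delta},\qquad \eta=\sqrt{\frac{\ell}{NK}},\qquad \xi=\frac\ell\eta=\eta NK.$$

If $K<8\xi$, the algorithm plays $\pi_0$ throughout. Otherwise $N\eta\le1/8$, and it proceeds as follows.

There is one *level* for each guess $\epsilon_i=2^{-i}$ of the error per episode, $i=0,\dots,I$. Level $i$ keeps a compact convex set $S_i$, initially the ball of radius 2 about the origin. The level is *active* while $\mathrm{vol}(S_i)$ is at least the volume of a ball of radius $r$.

Learning is divided into *phases*. Within each phase, episodes are numbered from one and all sums start afresh.

**Step 1: candidates.** For each active level, draw $N_0$ points independently and uniformly from the enlarged body

$$S_i^+=S_i+(S_i-S_i).$$

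Each inactive level contributes $N_0$ copies of the origin. Call the combined list $c_1,\dots,c_N$.

**Step 2: acting.** In episode $k$, draw an index $J_k$ with probabilities

$$p_{kj}=2\eta+(1-2N\eta)\tilde p_{kj},\qquad \tilde p_{kj}=\frac{\exp(\eta\sum_{s<k}y_{sj})}{\sum_{j'}\exp(\eta\sum_{s<k}y_{sj'})},$$

and follow $\pi_{c_{J_k}}$. Afterwards set

$$w_{kj}=\frac{\mathbf 1\{J_k=j\}}{p_{kj}},\qquad y_{kj}=w_{kj}Y_k+\frac{4\eta}{p_{kj}}.$$

**Step 3: testing.** After the $m$-th episode of the phase, form

$$G_j(\theta)=\sum_{k\le m}w_{kj}\sum_{t<L_k}g_\theta(X_{k,t},A_{k,t}),\qquad F_j=\sum_{k\le m}(1-w_{kj})Y_k+18\xi,$$

and the continuous convex function

$$\Psi(\theta)=\max_{j\le N}\big(G_j(\theta)-3F_j\big).$$

For each active level compute the median

$$q_i=\min\big\{q:\ \mathrm{vol}\{\theta\in S_i:\Psi(\theta)\le q\}\ge\tfrac12\mathrm{vol}(S_i)\big\}.$$

If $q_i>208\kappa(\xi+\epsilon_im)$, *cut* the level by replacing $S_i$ with $S_i\cap\{\Psi\le q_i/2\}$. If any level was cut, begin a new phase. Otherwise return to Step 2.

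Here $G_j(\theta)$ estimates the regret that $\theta$ attributes to candidate $j$. Up to an offset, $F_j$ estimates how far that candidate has fallen behind the learner. Thus $\Psi(\theta)$ is large when $\theta$ predicts losses that the observed differences in return do not explain.

## 4. Results

### 4.1 Analysis of a Phase

Assume (3), $K\ge8\xi$, and $H\zeta+1/K\le1$. The remaining cases will be trivial. Let $i^*$ be the level with the smallest guess $\epsilon=\epsilon_{i^*}$ that is at least $H\zeta+1/K$. Then

$$\epsilon\le\min\{1,\ 2H\zeta+2/K\}.$$

Let $B^*$ be the ball of radius $r$ about $\theta^*$. By (3) and the Lipschitz property,

$$g_\theta\le\Delta+\epsilon/H\quad(\theta\in B^*),\qquad g_{\theta^*}\ge\Delta/\kappa-\epsilon/H. \tag{5}$$

We shall prove that level $i^*$ never loses $B^*$, and that the regret of a phase stays small until a cut occurs.

The first lemma provides a suitably extrapolated candidate. It must hold for all large convex subsets at once, because the relevant subset will depend on the candidates.

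**Lemma 4.1.** *There is an absolute constant $C_0$ with the following property. Let $S$ be a convex body, and draw $N_0$ independent uniform points from $S^+=S+(S-S)$. With probability at least $1-\delta/(2K)$, for every $\theta^*\in S$ and every convex body $U\subset S$ with $\mathrm{vol}(U)\ge\mathrm{vol}(S)/2$, there are a sampled point $c$ and a point $\theta\in U$ such that*

$$\theta^*=(1-1/\lambda)\,c+\theta/\lambda. \tag{6}$$

*Proof.* We need a sampled point in

$$W=\theta^*+\frac{\theta^*-U}{\lambda-1}.$$

This convex body lies in $S^+$ and has volume at least $\lambda^{-n}\mathrm{vol}(S)/2$. A translate of $S^+$ lies in $2(S-S)$, so (F1) gives $\mathrm{vol}(S^+)\le8^n\mathrm{vol}(S)$.

We next find a large polytope with few facets inside $W$. By Fubini's theorem,

$$\int\mathrm{vol}\big(W\cap(y-W)\big)\,dy=\mathrm{vol}(W)^2.$$

The integrand vanishes outside $2W$. Hence, for some $y$, the set $W\cap(y-W)$ has volume at least $2^{-n}\mathrm{vol}(W)$. This set equals $y/2+W_0$, where $W_0$ is the unit ball of a norm $\|\cdot\|_0$.

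Take a maximal $1/2$-separated set $f_1,\dots,f_m$ in the dual unit ball. Comparing volumes gives $m\le5^n$, and maximality gives $\max_if_i(u)\ge\|u\|_0/2$ for all $u$. The polytope $P=\{u:\max_if_i(u)\le1/2\}$ therefore satisfies

$$W_0/2\subset P\subset W_0.$$

Thus $W$ contains an intersection of at most $5^n$ half-spaces with volume at least $4^{-n}\mathrm{vol}(W)$. Its probability under the uniform law on $S^+$ is at least $\alpha=(32\lambda)^{-n}/2$. By (F2), a sample of size $(2\kappa)^{C_0n}\log(2K/\delta)$ meets all such sets with the stated probability. □

Now fix a phase and consider the moment after its $m$-th episode. Put

$$v_{kj}=V^{\pi_{c_j}}(x_k),\qquad v_k=E_kY_k,\qquad d_{kj}=V^*(x_k)-v_{kj},$$

$$D_j=\sum_{k\le m}d_{kj},\qquad D=\sum_{k\le m}\big(V^*(x_k)-v_k\big).$$

So $D$ is the learner's regret in this phase, and $D_j$ is the regret of candidate $j$ on the same initial states. Poor candidates are played rarely. The next lemma shows that their statistics are nevertheless accurate up to constant factors and small additive terms.

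**Lemma 4.2.** *With probability at least $1-7\delta/16$, in every phase and for all $m$ and $j$, we have $F_j\ge0$ and*

$$D+\tfrac34F_j-21\xi\ \le\ D_j\ \le\ D+\tfrac54F_j-15\xi, \tag{7}$$

$$G_j(\theta)\le2D_j+2(\xi+\epsilon m)\qquad(\theta\in B^*), \tag{8}$$

$$G_j(\theta^*)\ge\frac{D_j}{2\kappa}-2(\xi+\epsilon m). \tag{9}$$

*Proof.* Condition on the start of the phase, including its candidates. Each of the following variables $U_k$ satisfies $E_ke^{U_k}\le1$:

$$\pm\eta(w_{kj}Y_k-v_{kj})-\eta^2/p_{kj},\qquad \pm\eta(Y_k-v_k)-\eta^2,$$

$$\eta(w_{kj}Z_k-2d_{kj}),\qquad \eta(d_{kj}/2-w_{kj}Z_k),\qquad \eta(w_{kj}L_k/H-2).$$

For the first row, use $\eta w_{kj}\le1/2$, $E_kw_{kj}^2=1/p_{kj}$, and $e^y\le1+y+y^2$ for $y\le1$. For the second row, condition on $J_k$ and use Proposition 2.1 with $u=\eta/p_{kj}\le1/2$. For example,

$$E_ke^{\eta w_{kj}Z_k}\le1-p_{kj}+p_{kj}\Big(1+\frac{2\eta d_{kj}}{p_{kj}}\Big)\le e^{2\eta d_{kj}}.$$

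There are at most $7N$ such sequences per phase and at most $K$ phases. Apply (F3) to each sequence, stopped at the end of its phase. The total failure probability is at most $7NKe^{-\ell}=7\delta/16$. Off the failure event, with $b_j=\eta\sum_{k\le m}1/p_{kj}$,

$$\Big|\sum_k(w_{kj}Y_k-v_{kj})\Big|\le b_j+\xi,\qquad \Big|\sum_k(Y_k-v_k)\Big|\le2\xi, \tag{10}$$

$$D_j/2-\xi\le\sum_kw_{kj}Z_k\le2D_j+\xi,\qquad \sum_kw_{kj}L_k/H\le2m+\xi. \tag{11}$$

Inequalities (8) and (9) follow from (5) and (11), since $\epsilon\le1\le\kappa$.

It remains to bound $b_j$. Let $\Gamma=\max_j\sum_ky_{kj}$. We have $p_{kj}y_{kj}\le2$, and hence $0\le\eta y_{kj}\le1$. Telescoping the logarithm of the normalizer of $\tilde p_k$, and using $e^y\le1+y+y^2$ again, gives

$$\Gamma\le\frac{\log N}{\eta}+\sum_{k,j}\tilde p_{kj}\big(y_{kj}+\eta y_{kj}^2\big).$$

Multiply by $1-2N\eta$ and use

$$(1-2N\eta)\tilde p_{kj}\le p_{kj},\qquad \sum_jp_{kj}y_{kj}=Y_k+4N\eta,\qquad \sum_{k,j}p_{kj}y_{kj}^2\le2N\Gamma.$$

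This yields $(1-4N\eta)\Gamma\le\sum_kY_k+5\xi$. As $4N\eta\le1/2$,

$$\Gamma\le(1+8N\eta)\sum_kY_k+10\xi\le\sum_kY_k+18\xi.$$

Since $\sum_ky_{kj}=\sum_kw_{kj}Y_k+4b_j$, we obtain $F_j\ge4b_j\ge0$. Finally, $D_j-D=\sum_k(v_k-v_{kj})$, so (10) gives

$$\big|F_j-18\xi-(D_j-D)\big|\le F_j/4+3\xi.$$

This is (7). □

The learner cannot observe $D$, because it does not know $V^*$. The central step is that the observable median bounds $D$ from above.

**Lemma 4.3.** *Suppose that $\theta^*\in S_{i^*}$, that the candidates of level $i^*$ have the property in Lemma 4.1, and that the conclusions of Lemma 4.2 hold. Write $q=q_{i^*}$ and $\sigma=\kappa(\xi+\epsilon m)$. Then*

$$D\le q/8+25\sigma,\qquad \Psi(\theta)\le q/4+52\sigma\quad(\theta\in B^*). \tag{12}$$

*Proof.* The set $U=S_{i^*}\cap\{\Psi\le q\}$ is a convex body with at least half the volume of $S_{i^*}$. Choose a candidate $c_j$ and a point $\theta\in U$ satisfying (6).

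Only episodes played with $\pi_{c_j}$ contribute to $G_j$, so $G_j(c_j)=0$. Convexity and (6) therefore give

$$G_j(\theta)\ge\lambda\,G_j(\theta^*).$$

Using $\lambda=16\kappa$, then (9), then (7),

$$q\ \ge\ G_j(\theta)-3F_j\ \ge\ 8D_j-32\sigma-3F_j\ \ge\ 8D+3F_j-168\xi-32\sigma\ \ge\ 8D-200\sigma.$$

This proves the first inequality.

For any $\theta\in B^*$ and any $j$, (8) and (7) give $G_j(\theta)\le2D+3F_j+2\sigma$. Hence $\Psi(\theta)\le2D+2\sigma\le q/4+52\sigma$. □

### 4.2 The Main Theorem

**Theorem 4.4.** *Let the MDP satisfy (1), and let a gap model with $n$ parameters fit with known distortion $\kappa$ and possibly unknown error $\zeta$. For any way of choosing the initial states allowed in Section 2.1, RLE satisfies, with probability at least $1-\delta$,*

$$\max\Big\{\mathrm{Reg}(K),\ \sum_{k\le K}Z_k\Big\}\ \le\ (2\kappa)^{Cn}\sqrt K\,\log^4\frac{2\Lambda HK}{\delta}\ +\ C\kappa H\zeta K.$$

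*Proof.* If $K<8\xi$, then $\mathrm{Reg}(K)\le K<8\xi$. If $H\zeta+1/K>1$, then $\mathrm{Reg}(K)\le K<H\zeta K+1$. Otherwise Section 4.1 applies. With probability at least $1-15\delta/16$, the conclusions of Lemma 4.2 hold, and so does that of Lemma 4.1 for level $i^*$ in every phase in which it is active. We work on this event.

Initially $B^*\subset S_{i^*}$. Suppose that this inclusion holds when level $i^*$ is cut. Then $q>208\sigma$, so (12) gives $\Psi\le q/2$ on $B^*$, and the cut retains $B^*$. By induction, level $i^*$ always contains $B^*$ and remains active.

After any episode at which no cut occurs, $q\le208\sigma$, so (12) gives $D\le51\sigma$. Apply this just before the last episode of a phase, which itself adds at most one. A phase of $m$ episodes therefore has regret at most $51\kappa(\xi+\epsilon m)+1$.

At any cut of any level we have $q_i>0$, and so $q_i/2<q_i$. By the definition of $q_i$, the cut removes more than half of the volume. Each level is thus cut at most $n\log_2(2/r)+1$ times, and the number of phases is at most

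$$M=1+(I+1)\big(n\log_2(2/r)+1\big).$$

Summing over the phases,

$$\mathrm{Reg}(K)\le M(51\kappa\xi+1)+102\kappa(H\zeta K+1).$$

In all cases, Proposition 2.1 gives $E_k\exp(Z_k/2-E_kZ_k)\le1$. By (F3), $\sum_kZ_k\le2\,\mathrm{Reg}(K)+2\ell$ except with probability $e^{-\ell}\le\delta/16$.

Finally, put $\mathcal L=\log(2\Lambda HK/\delta)$. Then $M\le Cn\mathcal L^2$, $N\le(2\kappa)^{Cn}\mathcal L^2$ and $\ell\le Cn\log(2\kappa)+C\mathcal L$. Substituting these bounds and $\xi=\sqrt{NK\ell}$ proves the theorem. □

### 4.3 Arbitrary Linear Interpolators

When $Q^*$ itself is approximated, no bound on the parameter or on the norm of the interpolator is needed.

**Theorem 4.5.** *Let the MDP satisfy (1) and have finitely many actions. Let $\mathcal F$ be a known $n$-dimensional linear space of bounded measurable functions on $\mathcal X\times\mathcal A$, and put $\epsilon_{\rm app}=\min_{f\in\mathcal F}\|f-Q^*\|$. With a gap model depending only on $\mathcal F$, RLE satisfies, with probability at least $1-\delta$,*

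$$\max\Big\{\mathrm{Reg}(K),\ \sum_{k\le K}Z_k\Big\}\le2^{Cn}\sqrt K\,\log^4\frac{2HK}{\delta}+CH\epsilon_{\rm app}K.$$

*Proof.* We choose basis points by the usual maximal determinant argument. Take a basis $f_1,\dots,f_n$ of $\mathcal F$, and points $z_1,\dots,z_n$ at which $|\det(f_i(z_j))|$ is at least half its supremum. By Cramer's rule, every $f\in\mathcal F$ can be written as

$$f=\sum_if(z_i)\psi_i,$$

with fixed functions $\psi_i\in\mathcal F$ satisfying $\|\psi_i\|\le2$.

A best approximation $f^*$ has $\|f^*\|\le2$, because $\epsilon_{\rm app}\le\|Q^*\|\le1$. Put $\phi=2\sqrt n\,(\psi_1,\dots,\psi_n)$. Then $f^*=\theta^{*T}\phi$ with $|\theta^*|\le1$, and $|\phi|\le4n$ everywhere. The model (4) has $\Lambda=8n$ and fits with $\kappa=1$ and $\zeta=2\epsilon_{\rm app}$. Apply Theorem 4.4. □

In particular, let $\epsilon_{\rm app}=0$ and let the initial state be fixed. After $2^{O(n)}\epsilon^{-2}\,\mathrm{polylog}(H/\epsilon)$ episodes, the policy of a uniformly chosen episode is $\epsilon$-optimal in expectation.

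### 4.4 Learning from a Single Trajectory

We return to the discounted setting of (Szepesvári, 2001). There are no resets, and we assume no recurrence or mixing. Performance is measured by the gaps along the learner's own trajectory.

**Theorem 4.6.** *Consider a discounted MDP with finitely many actions, rewards in $[0,1]$ and discount factor $\gamma<1$. Let $\mathcal F$ and $\epsilon_{\rm app}$ be as in Theorem 4.5, now for the discounted $Q^*$. For $\delta\in(0,1/2]$ and $T\ge\log(2/\delta)/(1-\gamma)$, there is a learner, depending only on $\mathcal F,\gamma,T,\delta$, such that with probability at least $1-\delta$,*

$$\sum_{t<T}\big(V^*(X_t)-Q^*(X_t,A_t)\big)\le2^{Cn}\sqrt{\frac T{1-\gamma}}\,\log^4\frac T\delta+C\epsilon_{\rm app}T.$$

*There is also a learner, depending only on $\mathcal F$ and $\gamma$, for which w.p.1*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(V^*(X_t)-Q^*(X_t,A_t)\big)\le C\epsilon_{\rm app}.$$

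*Proof.* Put $H=1/(1-\gamma)$. After each transition the learner tosses a coin with success probability $1/H$. On success it declares the episode over and uses the *last* reward as the return. The next episode starts from the current state.

This defines an episodic MDP satisfying (1), with initial states of the kind allowed in Section 2.1. Its Bellman equation is

$$Q(x,a)=E\big[(1-\gamma)R_0+\gamma\max_bQ(X_1,b)\mid x,a\big].$$

Its optimal action-value function is therefore $Q^*/H$, which lies within $\epsilon_{\rm app}/H$ of $\mathcal F$.

Take $K=\lceil3T/H\rceil\le4T/H$. The number $\nu$ of successes in $T$ tosses satisfies $Ee^\nu\le e^{2T/H}$, so

$$P(\nu\ge3T/H)\le e^{-T/H}\le\delta/2.$$

Off this event, the first $K$ episodes cover the first $T$ steps. Apply Theorem 4.5 with $\delta/2$ and multiply its bound on $\sum_kZ_k$ by $H$. This gives the first claim.

For the second, restart on consecutive blocks of lengths $2^s$ with $\delta=s^{-2}$, beginning at a sufficiently large $s$. By the Borel–Cantelli lemma, the first claim fails in only finitely many blocks w.p.1. Summing over the blocks finishes the proof. □

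### 4.5 The Exponential Factor Is Necessary

The following construction adapts those of Weisz et al. (2021) and Wang et al. (2021). We use noisy rewards and transitions that are the same in all instances, so that the exponential factor multiplies $\sqrt K$.

**Theorem 4.7.** *Let $n\ge150$ and $M=\lfloor e^{(n-2)/100}\rfloor$. There are finite state and action sets and a feature map into $\mathbb R^n$ with the following property. For every $K$ and every learner, some MDP with a fixed initial state satisfies (1) with $H=2$, has $Q^*$ exactly linear in these features, and forces*

$$E\,\mathrm{Reg}(K)\ge\tfrac1{50}\min\{K,\sqrt{MK}\}.$$

*Proof.* By Hoeffding's inequality for random sign vectors, there are unit vectors $u_1,\dots,u_M\in\mathbb R^{n-2}$ with $|u_a^Tu_b|\le1/5$ for $a\ne b$. The unit vectors $v_a=(\sqrt{3/8},\sqrt{5/8}\,u_a)$ then have pairwise inner products in $[1/4,1/2]$.

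The states are $0,\dots,M$, with initial state $0$, and the actions are $1,\dots,M$. Put $\rho_{0a}=1/2$, $\rho_{aa}=0$, and $\rho_{ba}=v_b^Tv_a$ otherwise. Put also

$$\mu_i=\max_{a\ne i}(v_a^Tv_i)^2,\qquad \epsilon=\tfrac14\min\{1,\sqrt{M/K}\}.$$

In instance $i$, action $a$ at state $b$ leads to state $a$ with probability $\rho_{ba}$, without reward. Otherwise the episode ends with a Bernoulli reward of mean

$$\frac12+\epsilon\,\mathbf 1\{a=i\}\,\frac{(1-\mu_i)\rho_{ba}}{1-\rho_{ba}}\ \in\ \Big[\frac12,\frac12+\epsilon\Big].$$

We claim that

$$Q^*(b,a)=\tfrac12+\epsilon\rho_{ba}v_a^Tv_i,$$

which is linear in the features $(1,\rho_{ba}v_a)$. For $b\notin\{0,i\}$, the maximum of $\rho_{ba}v_a^Tv_i$ over $a$ is $v_b^Tv_i$. Indeed, action $i$ attains this value, which is at least $1/4$, and every other action gives at most $1/4$. For $b=i$ the maximum is $\mu_i$. Substitution now verifies the Bellman equation. Its solution is unique because $\rho_{ba}\le1/2$.

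At the initial state, every action other than $i$ has gap at least $\epsilon/4$. Let $T_i$ count the episodes whose first action is $i$, and $T_i'$ those whose last action is $i$. Let $P_i$ be the law of the interaction in instance $i$, and $P_0$ the law when all terminal rewards have mean $1/2$. The chain rule gives

$$\mathrm{KL}(P_0\|P_i)\le4\epsilon^2E_{P_0}T_i'.$$

Since $\sum_iT_i=\sum_iT_i'=K$, the inequalities of Pinsker and Jensen yield

$$\frac1M\sum_iE_{P_i}T_i\le\frac KM+K\epsilon\sqrt{2K/M}\le0.61K,$$

where we used $M\ge4$. Some instance therefore has expected regret at least $0.39K\epsilon/4$, which proves the claim. □

### 4.6 Replacing the Maximum by a Non-Expansion

The operator method of Littman and Szepesvári (1996) applies equally when the maximum over actions is replaced by another non-expansion, such as $\max_j\min_l$ in a two-player game. Our proof uses the convexity of the maximum. The next result shows that contraction alone would not suffice: for games, the power of the horizon must grow with $n$.

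**Proposition 4.8.** *Let $n\ge2$ and $\gamma\in[1/2,1)$, and suppose that*

$$M=\big\lfloor n^{-1/4}\,(8(1-\gamma))^{-(n-1)/8}\big\rfloor\ge2.$$

*There are $M$ discounted games with value operator $V(x)=\max_j\min_lQ(x,(j,l))$, rewards in $[-8,8]$, and $Q^*$ linear in a common set of $n+1$ features, with the following property. A learner that makes at most $T$ simulator queries, and in each game finds with probability at least $1/2$ an initial move of the maximizer losing less than $\sqrt{1-\gamma}$, must have $T\ge M/4-1/2$.*

*Proof.* Put $s=\sqrt{1-\gamma^2}$. We first choose $\theta_1,\dots,\theta_M$ in the unit ball of $\mathbb R^n$, at mutual distances at least $s$. We require the directions $u_{jl}=(\theta_j-\theta_l)/|\theta_j-\theta_l|$ of distinct unordered pairs to have inner products at most $\gamma$ in absolute value.

Independent uniform points succeed with positive probability. Each violation forces one point to lie within distance $2s$ of a line determined by the other points. The ratio of the volumes of the unit balls in dimensions $n-1$ and $n$ is at most $n/2$, so each violation has probability at most $n(2s)^{n-1}\le M^{-4}$. There are fewer than $M^4$ possible violations.

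States and actions are pairs in $\{1,\dots,M\}^2$, and action $y$ leads to state $y$. With $u_{jj}=0$, define in game $i$

$$Q_i(x,(j,l))=\gamma^{-1}u_x^T\theta_j+u_{jl}^T(\theta_i-\theta_j).$$

This function is linear in $(1,\theta_i)$ and bounded by 4. Let $V_i=\max_j\min_lQ_i$, and assign the deterministic reward $Q_i(x,y)-\gamma V_i(y)$. Then $Q_i$ solves the Bellman equation.

The minimum over $l$ is attained at $l=i$, so

$$V_i(x)=\max_j\big(\gamma^{-1}u_x^T\theta_j-|\theta_j-\theta_i|\big).$$

If $i$ is not a component of $x$, the condition on directions shows that $j=i$ attains the maximum. In that case $V_i(x)=\gamma^{-1}u_x^T\theta_i$. Consequently, whenever $i\notin\{j,l\}$, the reward of action $(j,l)$ at any state $x$ is

$$\gamma^{-1}u_x^T\theta_j-u_{jl}^T\theta_j,$$

which does not depend on $i$.

At the initial state $(1,1)$, every move $j\ne i$ loses $|\theta_j-\theta_i|\ge s\ge\sqrt{1-\gamma}$. Run the learner on the $i$-independent rewards just displayed. Its queried actions and its answer mention at most $2T+1$ indices. In every game whose index is not mentioned, it behaves identically and fails. Averaging over $i$ gives $(2T+1)/M\ge1/2$. □

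## 5. Conclusion

Under the normalization (1) and with finitely many actions, any $n$-dimensional linear architecture containing $Q^*$ permits regret $2^{O(n)}\sqrt K$, up to logarithmic factors, and the exponential factor cannot be avoided. Giving up the non-expansion property is therefore expensive in the number of parameters. It costs only logarithmic factors in the horizon and leaves the $\sqrt K$ rate intact.

RLE controls its own exploration. It learns to act well rather than to estimate $Q^*$ everywhere, and it does not make ordinary Q-learning converge. As stated, it stores the trajectories of a phase and uses exact sampling and medians over convex bodies.

Three questions remain: (i) determine the best base of the exponential; (ii) find an incremental algorithm with the same guarantee; (iii) combine extrapolation with locality, so that for suitable sparse architectures the exponent depends only on the number of basis functions active at one point.
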